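# Structural Rules, Burnside Groups and the Learnability of Rigid Lambek Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigid Lambek grammars cannot be learned from strings in Gold's model (Foret and Le Nir, 2002a). We ask which structural rules change this.

Our main result concerns the Lambek calculus with product, cut and empty antecedents, extended by rules that insert instances of given patterns. Its rigid grammars are learnable over every alphabet exactly when the variety of groups defined by the patterns is locally finite. For the rule that inserts $n$ copies of a type, learnability is thus equivalent to the Burnside problem for exponent $n$.

We also show that 2-valued grammars with product are unlearnable in every multimodal calculus whose structural rules add no material. So are rigid grammars, if some mode is associative or commutative or if empty antecedents are allowed. This leads to an exact criterion of learnability for four further families of calculi.

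## 1 Introduction

A categorial grammar is *$k$-valued* if it gives each word at most $k$ types, and *rigid* if $k=1$. Kanazawa (1998) proved that $k$-valued classical categorial grammars are learnable from strings. Foret and Le Nir (2002a) showed that this fails for the calculus of Lambek (1958). Their limit point alternates two unrelated tautologies, $p/p$ and $q/q$. Limit points were then found for product-free, non-associative and commutative variants (Foret and Le Nir, 2002b; Béchet and Foret, 2003; Costa Florêncio, 2003).

Type-logical grammar uses a whole family of calculi, obtained by choosing structural rules (Moortgat, 1997). Foret and Le Nir proposed extending their construction to this multimodal family. We study the question in both directions: which structural rules preserve non-learnability, and which remove it?

Learning is meant in the sense of Gold (1967). A learner for a class of grammars maps finite sequences of strings to grammars of the class. On every enumeration of a language of the class, it must converge to a grammar for that language.

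We obtain three results, all for calculi with product and cut.

- **Insertion rules (Theorem 1).** In the associative calculus with empty antecedents, learnability under insertion rules is equivalent to local finiteness of a variety of groups. Weakening by $n$ copies of a type gives learnability for $n=1,2,3,4,6$, and a rigid limit point for all large $n$. These calculi identify all tautologies, so this limit point has a different cause from that of Foret and Le Nir.
- **Rules that add no material (Theorem 2).** Every multimodal calculus with only such rules has a 2-valued limit point. It has a rigid one if it has commutativity, either half of associativity, or empty antecedents.
- **An exact criterion (Theorem 3).** In four families of calculi, $k$-valued grammars are learnable exactly when some rule adds material. One family consists of all extensions of the associative and commutative calculus by structural postulates.

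Section 2 gives the background. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes.

## 2 Background

### 2.1 Categorial grammars

**Types and sequents.** Types are built with $/$, $\backslash$ and $\bullet$ from a countably infinite set $Pr$ of primitive types, which contains the sentence type $S$. Structures are built from types with a binary operation $\circ$. We write $\Gamma[\Delta]$ for a structure with a distinguished substructure $\Delta$.

**Calculi.** The non-associative calculus $NL$ has the axioms $A\vdash A$ and the rules

$$\frac{\Gamma\circ A\vdash B}{\Gamma\vdash B/A}\qquad \frac{\Delta\vdash A\quad \Gamma[B]\vdash C}{\Gamma[(B/A)\circ\Delta]\vdash C}\qquad \frac{\Delta\vdash A\quad\Gamma[A]\vdash C}{\Gamma[\Delta]\vdash C}$$

$$\frac{\Gamma\vdash A\quad\Delta\vdash B}{\Gamma\circ\Delta\vdash A\bullet B}\qquad\frac{\Gamma[A\circ B]\vdash C}{\Gamma[A\bullet B]\vdash C}$$

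together with the mirror rules for $\backslash$. Cut is a primitive rule throughout this paper.

The calculus $NL_\emptyset$ also has an empty structure $\varepsilon$, which is a unit for $\circ$. A *tautology* is a type derivable from $\varepsilon$. Making $\circ$ associative gives $L$ and $L_\emptyset$, whose structures are sequences. Making it commutative as well gives $LP$ and $LP_\emptyset$.

A *multimodal* calculus has finitely many copies, or modes, of $(\circ,/,\backslash,\bullet)$. It may also have unary modes, each with a bracket and a residuated pair $\Diamond,\Box$. If $\varepsilon$ is present, it is a unit for every binary mode.

**Postulates.** A postulate $s\vdash t$ is a pair of structures over variables, such that every variable of $t$ occurs in $s$. It adds the rule

$$\frac{\Gamma[t]\vdash C}{\Gamma[s]\vdash C}$$

for every substitution of structures for the variables. A postulate is

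- *thinning* if some variable occurs more often in $s$ than in $t$;
- *left-linear* if no variable is repeated in $s$;
- an *insertion postulate* if $t=\varepsilon\neq s$.

The thinning postulates are the ones that add material.

**Example 1.** Exchange $xy\vdash yx$ and contraction $x\vdash xx$ are not thinning. Expansion $xx\vdash x$ and weakening $x\vdash\varepsilon$ are thinning. So is *$n$-fold weakening* $x^n\vdash\varepsilon$, one of the knotted rules of Hori, Ono and Schellinx (1994).

**Language.** A grammar $G$ over a finite alphabet $\Sigma$ is a finite relation between letters and types. Its language $\mathcal L(G)$ consists of the nonempty strings $c_1\dots c_l$ such that $\Gamma\vdash S$ for some structure $\Gamma$ whose leaves are, in order, types of $c_1,\dots,c_l$.

### 2.2 Some useful models

A *residuated monoid* is a partially ordered monoid with operations $/$ and $\backslash$ such that

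$$xy\le z\iff x\le z/y\iff y\le x\backslash z.$$

An interpretation of $Pr$ extends to types and structures. We interpret all binary modes alike and all unary modes by the identity. If the monoid satisfies $s\le t$ for each postulate $s\vdash t$, an induction on derivations gives *soundness*: $\Gamma\vdash C$ implies $[\![\Gamma]\!]\le[\![C]\!]$.

**Partial translations.** Let $H$ be a group. Consider the pairs $(X,g)$ with $X\subseteq H$ and $g\in H$, where

$$(X,g)(Y,g')=(\{x\in X: xg\in Y\},\,gg').$$

Put $(X,g)\le(Y,g')$ when $g=g'$ and $X\subseteq Y$. This semidirect product is a residuated monoid $\mathcal W(H)$ with unit $(H,1)$.

Write the value of a type $A$ as $(\operatorname{dom}A,h(A))$. The residuals are given by $h(B/A)=h(B)h(A)^{-1}$, $h(A\backslash B)=h(A)^{-1}h(B)$ and

$$\begin{aligned}x\in\operatorname{dom}(B/A)&\iff\big(x\,h(B/A)\in\operatorname{dom}A\Rightarrow x\in\operatorname{dom}B\big),\\ x\,h(A)\in\operatorname{dom}(A\backslash B)&\iff\big(x\in\operatorname{dom}A\Rightarrow x\in\operatorname{dom}B\big).\end{aligned}\tag{1}$$

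Every pair $(X,1)$ is below the unit. So if $H$ satisfies a law $s=1$, then $\mathcal W(H)$ satisfies the postulate $s\vdash\varepsilon$.

**Lower sets.** Let $\mathcal D$ consist of the downward closed subsets of $\mathbb N^2$, ordered by inclusion. The product is the elementwise sum $X+Y$, and

$$Y/X=X\backslash Y=\{z\in\mathbb N^2:z+X\subseteq Y\}.$$

This commutative residuated monoid satisfies every non-thinning postulate $s\vdash t$. Indeed, if a variable has value $\emptyset$, so does $s$. Otherwise all values contain the origin, and the extra summands of $t$ only enlarge the sum.

### 2.3 Learning and limit points

**Limit points.** A class of languages has a *limit point* if it contains a strictly increasing infinite sequence of languages together with its union. Such a class is not learnable, even by a non-computable learner (see Kanazawa, 1998).

**Well quasi-orders.** A quasi-order $\preceq$ is a *wqo* if every infinite sequence has terms $w_i\preceq w_j$ with $i<j$. Every infinite sequence then has an infinite ascending subsequence. Finite products and finite unions of wqos are wqos. We use two classical theorems.

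- Finite sequences over a wqo form a wqo under embedding (Higman, 1952).
- A language is regular if it is upward closed for a wqo compatible with concatenation (Ehrenfeucht, Haussler and Rozenberg, 1983).

The next lemma is a variant of the finite elasticity argument used by Kanazawa.

**Lemma 1.** *A class of grammars is learnable if all its languages are upward closed for one wqo. The learner is computable if the wqo is decidable and both the class and derivability are recursively enumerable.*

*Proof.* Keep an example only if it is above no example kept earlier. The set $F$ of kept examples stabilizes, and the target is then its upward closure ${\uparrow}F$. Output the first grammar of the class whose language is ${\uparrow}F$, if there is one.

For a computable learner, run $n$ steps of proof search at stage $n$ on each of the first $n$ grammars. Output the first that has produced all of $F$ and nothing outside ${\uparrow}F$, if there is one. Once $F$ is stable, the first correct grammar eventually always passes this test. Each earlier grammar eventually always fails it. ∎

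## 3 Insertion rules and Burnside groups

### 3.1 Construction overview

Let $R$ be a nonempty set of insertion postulates. This section works in $L_\emptyset+R$. Let $\mathcal V(R)$ be the variety of groups with a law $s=1$ for each postulate $s\vdash\varepsilon$ of $R$. It is *locally finite* if all its finitely generated groups are finite.

**Theorem 1.** *For $L_\emptyset+R$, with $R$ a nonempty set of insertion postulates, the following are equivalent.*

1. *$\mathcal V(R)$ is locally finite.*
2. *Rigid grammars are learnable over every alphabet.*
3. *The class of all grammars is learnable over every alphabet.*
4. *Every grammar generates a regular language.*

*If the free group of rank $m$ in $\mathcal V(R)$ is infinite, the rigid grammars over $2m+2$ letters have a limit point.*

**Notation.** Let $H$ be the free group of $\mathcal V(R)$ on $Pr$. Write $h(A)$ and $h(\Gamma)$ for the values of types and sequences in $H$. Put

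$$E=p/p,\qquad \overline A=E/(A\backslash E),\qquad A\sqcup B=B/(A\backslash B).$$

**Definition.** Suppose that $q_1,\dots,q_m\in Pr$ generate an infinite subgroup of $H$. Take $p,r,S,q_1,\dots,q_m$ distinct. On the alphabet $\{a_1,\dots,a_m,b_1,\dots,b_m,c,d\}$ put

$$\tau(a_i)=q_i,\qquad \tau(b_i)=\overline{(q_i\bullet r)\backslash r},\qquad\tau(c)=\overline{S/r},\qquad\tau(d)=r.$$

For a nonempty string $v$, let $\tau(v)$ be the product of the types of its letters, and let $h(v)=h(\tau(v))$. The empty string has value $1$.

Enumerate as $v_0,v_1,\dots$ all strings of value $r$. They are nonempty, since $H$ is nontrivial and so $r\ne1$. Put

$$J_0=\tau(v_0),\qquad J_{j+1}=\tau(v_{j+1})\sqcup J_j.$$

The rigid grammars $G_j$ and $G_*$ agree with $\tau$ except on $c$:

$$G_j:\ c\mapsto S/J_j,\qquad\qquad G_*:\ c\mapsto S/\overline r.$$

**Key points.** With cut, the rules of $R$ can insert every sequence whose value in $H$ is $1$. In the locally finite case this yields a wqo. It also makes $A\sqcup B$ an upper bound of two types of equal value, and in $\mathcal W(H)$ this upper bound is exactly their union. Hence $J_j$ allows $d$ at only finitely many positions in the group, whereas $\overline r$ allows all positions.

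### 3.2 Corollaries

Let $B(m,n)$ be the free group of rank $m$ in the variety defined by $x^n=1$.

**Corollary 1.** *The rigid grammars of $L_\emptyset$ with $n$-fold weakening are learnable over every alphabet if and only if $B(m,n)$ is finite for every $m$.*

- These groups are finite for $n\le3$ (Burnside, 1902), $n=4$ (Sanov, 1940) and $n=6$ (Hall, 1958). For these exponents there is a computable learner.
- The group $B(2,n)$ is infinite for odd $n\ge665$ (Adian, 1979) and for all sufficiently large $n$ (Ivanov, 1994). For these exponents there is a rigid limit point over six letters.
- For $n=5$, the learning problem is the Burnside problem for exponent 5, which to our knowledge is open.

### 3.3 Details of proofs

The first lemma adapts the group quotient of an integrally closed residuated structure (see Gil-Férez, Lauridsen and Metcalfe, 2020). We give a full proof.

**Lemma 2 (Insertion).** *If $h(\Pi)=1$ and $\Gamma,\Delta\vdash C$, then $\Gamma,\Pi,\Delta\vdash C$.*

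*Proof.* Identifying the variables of a postulate of $R$ gives $x^n\vdash\varepsilon$ for some $n\ge1$. Any tautology can therefore be inserted: insert $n$ copies and cut away $n-1$. So the types modulo interderivability form a residuated monoid whose unit is the class of every tautology. In particular $x\backslash x=1$. It suffices to show that the product of $\Pi$ is below $1$.

If $xy\le1$, then $xyx\le x$, and so $yx\le x\backslash x=1$. Define

$$x\sqsubseteq y\iff\text{for all }z,\ yz\le1\text{ implies }xz\le1.$$

This preorder contains $\le$. It is compatible with right multiplication, and by the observation just made, with left multiplication. Taking $z=1$ shows that $x\sqsubseteq1$ implies $x\le1$. Let $K$ be the ordered monoid obtained by identifying $\sqsubseteq$-equivalent elements.

*The monoid $K$ is a group.* We have $x(x\backslash1)\le1$. Conversely, $x(x\backslash1)z\le1$ gives $z\le(x\backslash1)\backslash(x\backslash1)=1$. So $x\backslash1$ is a right inverse of $x$ in $K$.

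*Residuals become group divisions.* The inequalities $(x\backslash1)y\le x\backslash y$ and $x(x\backslash y)\le y$ show that $x\backslash y=x^{-1}y$ in $K$. Likewise $y(x\backslash1)\le y/x$ and $(y/x)x\le y$ show that $y/x=yx^{-1}$ in $K$.

*The group $K$ belongs to $\mathcal V(R)$.* For $g\in K$, both $g^n$ and $g^{-n}$ are below $1$, so $g^n=1$. If $g\sqsubseteq1$, then $1=g^n\sqsubseteq g$, so $g=1$. Hence each postulate $s\vdash\varepsilon$ holds in $K$ as the law $s=1$.

Evaluation in $K$ therefore factors through $H$. If $h(\Pi)=1$, the product of $\Pi$ is $\sqsubseteq1$, and hence $\le1$. ∎

**Proposition 1 (The locally finite case).** *If $\mathcal V(R)$ is locally finite, all languages over $\Sigma$ are upward closed for one decidable wqo compatible with concatenation.*

*Proof.* Let $g$ evaluate strings in the free group of $\mathcal V(R)$ on $\Sigma$, which is finite. Put $w\preceq w'$ if the two strings contain the same letters and $w'$ arises from $w$ by successive insertions of factors $z$ with $g(z)=1$. This order is decidable and compatible with concatenation.

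Let $w\in\mathcal L(G)$, and fix one type for each letter occurring in $w$. With these types an inserted factor has value $1$ in $H$. By Lemma 2, $\mathcal L(G)$ is upward closed.

Now take an infinite sequence of strings. Label each occurrence of a letter by the $g$-value of the prefix before it. By Higman's theorem, some $w$ and some later $w'$ have the same letters and the same $g$-value, and the labelled $w$ embeds in the labelled $w'$. Each gap of this embedding starts and ends at the same group element, so it has $g$-value $1$. Thus $w\preceq w'$. ∎

We now interpret types in $\mathcal W(H)$, sending each primitive type $u$ to a pair $(\operatorname{dom}u,u)$. For every choice of these domains,

$$\Gamma\vdash C\quad\text{implies}\quad h(\Gamma)=h(C)\ \text{ and }\ \operatorname{dom}\Gamma\subseteq\operatorname{dom}C.\tag{2}$$

**Lemma 3.**

1. *If $h(\Gamma)=h(A)$, then $\Gamma\vdash\overline A$. Also $h(\overline A)=h(A)$ and $\operatorname{dom}\overline A=H$.*
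2. *If $h(A)=h(B)$, then both $A$ and $B$ derive $A\sqcup B$. Also $h(A\sqcup B)=h(A)$ and $\operatorname{dom}(A\sqcup B)=\operatorname{dom}A\cup\operatorname{dom}B$.*

*Proof.* The claims about $h$ are immediate.

For the first part, insert the sequence $\Gamma,A\backslash E$ into $\varepsilon\vdash E$ by Lemma 2. By (1), $\operatorname{dom}E=H$, and hence $\operatorname{dom}\overline A=H$.

For the second part, $A\vdash B/(A\backslash B)$ is type raising. Inserting $A\backslash B$ into $B\vdash B$ gives $B\vdash B/(A\backslash B)$. By (1), $x\in\operatorname{dom}(A\sqcup B)$ means

$$(x\in\operatorname{dom}A\Rightarrow x\in\operatorname{dom}B)\Rightarrow x\in\operatorname{dom}B,$$

which says that $x$ lies in one of the two domains. ∎

**Proposition 2 (Language description).** *The languages $\mathcal L(G_j)$ form an ascending chain of proper subsets of $\mathcal L(G_*)$, whose union is $\mathcal L(G_*)$. This union is not regular.*

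**Proof of $\mathcal L(G_j)\subseteq\mathcal L(G_{j+1})\subseteq\mathcal L(G_*)$.** By Lemma 3, $J_j\vdash J_{j+1}\vdash\overline r$. Hence $S/\overline r\vdash S/J_{j+1}\vdash S/J_j$, and cut gives the inclusions.

**Proof of $\mathcal L(G_*)\subseteq\bigcup_j\mathcal L(G_j)$.** Let $w\in\mathcal L(G_*)$. Take $\operatorname{dom}S=H\setminus\{1\}$, and give every other primitive type the domain $H$. The type of $c$ then has domain $H\setminus\{1\}$, and the other lexical types have domain $H$.

By (2), $1$ is not in the domain of the sequence assigned to $w$. So $w=ucv$ with $h(u)=1$. Also $h(w)=S$ and $h(c)=Sr^{-1}$, so $h(v)=r$. Thus $v=v_j$ for some $j$.

In $G_j$, the type of each letter derives its $\tau$-type; for $c$ this is Lemma 3. The sequence assigned to $v$ therefore derives $\tau(v_j)$, and then $J_j$. So $cv\in\mathcal L(G_j)$. Lemma 2 inserts the types of $u$, giving $w\in\mathcal L(G_j)$.

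**Proof of $\mathcal L(G_j)\ne\mathcal L(G_*)$.** Every string of value $r$ contains $d$. To see this, take an endomorphism of $H$ that fixes $r$, sends $S$ to $r$ and sends each $q_i$ to $1$. It sends the values of all letters other than $d$ to $1$.

Let $P$ be the finite set of values of the prefixes that end just before an occurrence of $d$ in $v_0,\dots,v_j$. The $q_i$ have finite order, so they generate their infinite subgroup as a monoid. Hence some $u=a_{i_1}\dots a_{i_l}$ has $h(u)\notin P$. Put

$$\tilde u=b_{i_l}\dots b_{i_1},\qquad v=u\,d\,\tilde u.$$

Since $h(b_i)=r^{-1}q_i^{-1}r$, we have $h(v)=r$. So $cv\in\mathcal L(G_*)$ by Lemma 3.

Take $\operatorname{dom}r=\{h(u)\}$ and $\operatorname{dom}S=\emptyset$, and give every other primitive type the domain $H$. For a nonempty string $v'$, we have $1\in\operatorname{dom}\tau(v')$ exactly when every $d$ in $v'$ follows a prefix of value $h(u)$. This holds for $v$ and fails for each of $v_0,\dots,v_j$. By Lemma 3, $1\notin\operatorname{dom}J_j$.

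Let $x=h(c)^{-1}$. By (1), $x\in\operatorname{dom}(S/J_j)$. Moreover $x\,h(c)=1\in\operatorname{dom}\tau(v)$, and $v$ contains no $c$. So $x$ lies in the domain of the sequence that $G_j$ assigns to $cv$. Since $\operatorname{dom}S$ is empty, (2) gives $cv\notin\mathcal L(G_j)$.

**Proof of non-regularity.** For $u,u'\in\{a_1,\dots,a_m\}^*$, Lemma 3 and (2) show that $cu'd\tilde u\in\mathcal L(G_*)$ exactly when $h(u')=h(u)$. The language therefore has infinitely many left quotients. ∎

**Proof of Theorem 1.** If $\mathcal V(R)$ is locally finite, Proposition 1 and Section 2.3 give the other three conditions. Otherwise a free group of finite rank in $\mathcal V(R)$ is infinite. By Proposition 2, a subsequence of the $\mathcal L(G_j)$ increases strictly to the non-regular language $\mathcal L(G_*)$. All three conditions then fail. ∎

## 4 Limit points without thinning

### 4.1 Construction overview

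**Theorem 2.** *Consider any calculus that contains $NL$ and is sound for $\mathcal D$. This includes every multimodal calculus with no thinning postulate.*

1. *Its 2-valued grammars over $\{a\}$ have the limit point $a^+$.*
2. *Its rigid grammars over $\{a,c\}$ have the limit point $a^*ca^*$, provided it contains $NL_\emptyset$ or some mode has one of the postulates*

$$x\circ y\vdash y\circ x,\qquad(x\circ y)\circ z\vdash x\circ(y\circ z),\qquad x\circ(y\circ z)\vdash(x\circ y)\circ z.$$

All types below belong to a single mode. In part 2 it is the mode given by the hypothesis.

**Key points.** As in Béchet and Foret (2003), we prove membership in a weak calculus and non-membership in a model of a strong one, and we compare two towers of divisions. To allow permutation and contraction, we choose limit languages closed under permutation, and we use $\mathcal D$ to bound the length of generated strings.

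**Sizes.** Put $[k]=\{(i,j)\in\mathbb N^2:i+j\le k\}$. Then $[k]+[l]=[k+l]$, and $[k]/[l]=[k-l]$ when $k\ge l$. For a parameter $N\ge1$, interpret

$$S\mapsto[N],\qquad p\mapsto[1],\qquad q\mapsto\{0,1\}^2,\qquad r\mapsto[2].$$

A type has *size* $k$ if its value is $[k]$. By soundness, if a structure derives $S$ and all its leaves have sizes, these sizes sum to at most $N$.

Let $Q=r/((q/(p\backslash q))\backslash r)$. Raising twice gives $p\vdash Q$. Both $p\backslash q$ and $(q/(p\backslash q))\backslash r$ have size $0$. So $Q$ has size $2$, while $p$ has size $1$.

### 4.2 Details of proofs

Lambek (1958) observed that types with a common upper bound have a common lower bound. We need a non-associative version that keeps track of sizes.

**Lemma 4.** *Suppose $X\vdash Z$ and $Y\vdash Z$. Put $U=Y\backslash Z$ and*

$$X\sqcap_ZY=(X/U)\bullet((Z/U)\backslash Y).$$

*This type derives both $X$ and $Y$. If $X,Y,Z$ have sizes $x,y,z$ with $y\le z\le x+y$, it has size $x+y-z$.*

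*Proof.* It derives $Y$ because $X/U\vdash Z/U$. From $Y\vdash Z/U$ and $Y\vdash Z$ we get $(Z/U)\backslash Y\vdash U$, so it also derives $X$. The type $U$ has size $z-y$, so the two factors have sizes $x+y-z$ and $0$. ∎

**A modifier.** For part 1, put $A=S/S$. For part 2, put $A=(S/S)\sqcap_Z(S\backslash S)$, with $Z$ chosen as follows.

| Hypothesis | $Z$ |
|---|---|
| empty antecedents | $(S/S)\bullet(S\backslash S)$ |
| $x\circ y\vdash y\circ x$ | $S/S$ |
| $(x\circ y)\circ z\vdash x\circ(y\circ z)$ | $S\backslash((S\bullet S)/S)$ |
| $x\circ(y\circ z)\vdash(x\circ y)\circ z$ | $(S\backslash(S\bullet S))/S$ |

In each row both $S/S$ and $S\backslash S$ derive $Z$, and $Z$ has size $0$. So $A$ has size $0$ and $A\circ S\vdash S$. In part 2 we also have $S\circ A\vdash S$.

Put $\alpha=(A\bullet Q)/p$. Then $A\vdash\alpha$, and $\alpha$ has size $1$.

**A type that accepts boundedly many modifiers.** Fix $n$. Let $(i,j)$ range over $\{0,\dots,n\}\times\{0\}$ in part 1, and over $\{0,\dots,n\}^2$ in part 2. Put $d=\sum(i+j)$ and $N=2d+1$.

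Let $Y_{ij}(M)$ be $S$ divided by $M$, first $i$ times on the left and then $j$ times on the right. Both $S$ and $Y_{ij}(\alpha)$ derive $Y_{ij}(A)$. By Lemma 4, the type

$$B_{ij}=S\sqcap_{Y_{ij}(A)}Y_{ij}(\alpha)$$

derives $S$ and $Y_{ij}(\alpha)$, and has size $N-i-j$.

Combine all the $B_{ij}$ by repeated use of $\sqcap_S$, and call the result $\beta_n$. It derives every $Y_{ij}(\alpha)$ and has size $N-d=d+1$. Consequently $i$ copies of $\alpha$, then $\beta_n$, then $j$ copies of $\alpha$ derive $S$ under a suitable bracketing.

**Proof of part 1.** The grammar $a\mapsto\{\alpha,\beta_n\}$ generates $a,\dots,a^{n+1}$. Both types have positive size, so its language is finite. The grammar $a\mapsto\{S/S,S\}$ generates $a^+$. A subsequence of the finite languages increases strictly to $a^+$.

**Proof of part 2.** Put

$$G'_n=\{a\mapsto\alpha,\ c\mapsto\beta_n\},\qquad G'_*=\{a\mapsto A,\ c\mapsto S\}.$$

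Neither grammar generates a string with two or more occurrences of $c$, since $2(d+1)>N$ and $2N>N$.

Neither generates a string without $c$. To see this, change the interpretation of $S$ to $\emptyset$. Then $Z$, $A$ and $\alpha$ all have value $\mathbb N^2$, and soundness applies.

Thus $\mathcal L(G'_*)=a^*ca^*$. The language $\mathcal L(G'_n)$ is a subset of it, contains $a^ica^j$ for all $i,j\le n$, and is finite by the size bound. Again a subsequence increases strictly to the limit. ∎

## 5 Learnability with thinning

**Theorem 3.** *Let $k\ge1$, and consider a calculus of one of the following kinds:*

- *(a) multimodal $NL_\emptyset$ with binary modes only, in which every thinning postulate is left-linear;*
- *(b) $LP$ or $LP_\emptyset$ with arbitrary postulates;*
- *(c) $L$ with postulates, where no thinning postulate repeats a variable on either side;*
- *(d) $L_\emptyset$ with any subset of exchange, contraction, expansion and weakening.*

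*Its $k$-valued grammars are learnable over every alphabet if and only if some postulate is thinning. In that case all their languages are regular.*

Case (a) includes $L_\emptyset$ with arbitrary left-linear postulates, which is the usual format in multimodal grammar (Moortgat, 1997).

**Key points.** Without thinning, Theorem 2 gives a rigid limit point. With thinning, we give a decidable wqo, compatible with concatenation, for which the languages are upward closed. Section 2.3 then finishes the proof. Related wqos are used for finite embeddability by van Alten (2005) in the commutative case and by Horčík (2015) for expansion.

**Proof of (a).** A thinning postulate has a variable that occurs once on the left and not on the right. Substituting $\varepsilon$ for the other variables gives weakening. The languages are therefore upward closed for the subword order, restricted to strings with the same letters. This is a wqo by Higman's theorem.

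**Proof of (b).** In a thinning postulate, substitute a long sequence of copies of $A$ for a variable that is more frequent on the left. Substitute $A$ for the other variables. The resulting rule replaces $m$ copies of any type by $n$ copies, for fixed $n>m$.

Write $|w|_a$ for the number of occurrences of $a$ in $w$. Put $w\preceq w'$ if, for each letter $a$, one of the following holds:

- $|w'|_a=|w|_a$;
- $|w|_a>km$, and $|w'|_a-|w|_a$ is a positive multiple of $n-m$.

This is a wqo on each letter count, and hence a wqo on strings. Among more than $km$ occurrences of a letter, more than $m$ receive the same type. Exchange and the rule above then give upward closure.

**Proof of (c).** A thinning postulate has the form $x_1\dots x_n\vdash t$, where $t$ lists $m$ distinct variables and $1\le m<n$. Let $\preceq$ be generated by replacing a factor $t(z_1,\dots,z_n)$ by $z_1\dots z_n$. Here the $z_i$ are nonempty strings of letters already present. The languages are upward closed for $\preceq$, which is decidable because each step increases length. We show that it is a wqo.

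One step permutes $m$ adjacent factors by a fixed permutation, and places $n-m$ freely chosen strings among or around them. Attach each new string to a neighbouring factor, and repeat until the permutations compose to the identity. This gives constants $e_0,\dots,e_m$, not all zero, such that

$$y_1\dots y_m\quad\text{can be replaced by}\quad u_0y_1u_1\dots y_mu_m$$

whenever the $y_i$ are nonempty and each $u_i$ is a product of $e_i$ nonempty strings of letters already present.

Let $f$ be the number of nonzero $e_i$, and let $\ell=\max(m,e_0,\dots,e_m)$. Choosing the $y_i$ suitably gives the following.

> $(*)$ At any $f$ positions that are at least $\ell$ letters from each other and from both ends, we may simultaneously insert any $f$ strings of length at least $\ell$, made of letters already present.

Take an infinite sequence $(w_i)$. We may assume that its terms have the same letters and that their lengths tend to infinity. After passing to a subsequence, write

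$$w_i=s_0\,v_{i1}\,s_1\dots v_{if}\,s_f.$$

Here the $s_g$ are independent of $i$, with $\ell\le|s_g|<2\ell$. Each $v_{ig}$ is a sequence of blocks of length $\ell$, and its length tends to infinity with $i$. By Higman's theorem we may also assume that $v_{1g}$ embeds blockwise in $v_{ig}$ for all $i$ and $g$.

So $w_i$ arises from $w_1$ by inserting strings of length at least $\ell$ at no more than $|w_1|$ positions, spaced as in $(*)$. For large $i$, each $v_{1g}$ has a position that receives at least $\ell|w_1|$ letters. Choose one such position for each $g$, and call these $f$ positions *large*.

For each insertion position, apply $(*)$ once, at that position and at $f-1$ large positions different from it. A position that is not large is used exactly once, and receives its whole string. A large position is used between $1$ and $|w_1|$ times, and its string can be cut into that many pieces of length at least $\ell$. Hence $w_1\preceq w_i$.

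**Proof of (d).** Weakening was treated in (a), so assume expansion.

For fixed $\Delta,\Delta'$, the sequences $\Pi$ with $\Delta,\Pi,\Delta'\vdash S$ are closed under concatenation. Indeed they all derive the type $K$ obtained by dividing $S$ by $\Delta$ on the left and $\Delta'$ on the right. Expansion gives $\Delta,K,K,\Delta'\vdash S$, and cut applies.

Let $\Gamma=\Gamma_1,\Gamma_2$ be a factor of a sequence deriving $S$, where $\Gamma_1$ ends in $A$. Expansion inserts any one of $\Gamma_2$, $A$ and $\Gamma_1$ between $\Gamma_1$ and $\Gamma_2$. We can therefore insert their concatenation, which replaces $\Gamma$ by $\Gamma,A,\Gamma$. Applying closure under concatenation between these two copies, we can replace $\Gamma$ by $\Gamma,\Pi,\Gamma$ for any sequence $\Pi$ of types from $\Gamma$. The case of empty $\Pi$ is expansion itself.

So the languages are upward closed for the decidable order $\preceq$ generated by replacing a factor $x$ by $xyx$, where every letter of $y$ occurs in $x$. We show by induction on $|\Sigma|$ that it is a wqo. The empty alphabet is trivial.

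Factor each string as $x_1\dots x_lz$. Each block $x_i$ is the shortest prefix of the remainder that contains all letters, and $z$ misses a letter. A block with its last letter removed also misses a letter. By induction, the blocks and the strings $z$ form wqos. This settles any sequence in which $l\le1$ infinitely often.

Otherwise apply Higman's theorem to the sequences of adjacent pairs $(x_i,x_{i+1})$, comparing $x_1$, $x_l$ and $z$ separately. We obtain a string $x_1\dots x_lz$, a later string $x'_1\dots x'_{l'}z'$ with $z\preceq z'$, and indices $0=j_0<\dots<j_l=l'$ such that

$$x_i\preceq x'_{j_{i-1}+1}\quad\text{and}\quad x_i\preceq x'_{j_i}\qquad(1\le i\le l).$$

It follows that $x_i\preceq x'_{j_{i-1}+1}\dots x'_{j_i}$. When this segment has more than one block, first replace $x_i$ by $x_iyx_i$, with $y$ the interior of the segment. Concatenating these inequalities compares the two strings. ∎

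## 6 Conclusion and remarks

### 6.1 Learnability and structural rules

Without a thinning postulate, no multimodal calculus with product has learnable $k$-valued grammars for any $k\ge2$. In the four families of Theorem 3, thinning is both necessary and sufficient for learnability, for every $k$.

Theorem 1 shows that thinning is not sufficient in general. Any complete classification of structural postulates must decide the Burnside problem for each exponent.

In all our positive cases the learner is computable when the set of postulates is recursively enumerable. In all of them the languages are regular. So none of the calculi classified in Theorems 1 and 3 combines learnability with non-regular languages, as classical categorial grammars do.

### 6.2 Further remarks

**Two causes of non-learnability.** The construction of Foret and Le Nir needs tautologies that are not interderivable. Any insertion rule identifies all tautologies and so removes this cause. A second cause remains whenever a finitely generated group of the variety is infinite: a finite sample places a word at only finitely many positions in that group.

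**Scope.** Our limit points use product, and we claim no bound on the order of their types. They do not replace the earlier product-free and bounded-order results. Theorem 1 is specific to the multiplicative connectives, since with additive disjunction $n$-fold weakening implies ordinary weakening.

**Open cases.** We have not settled the rigid case for all non-thinning calculi outside part 2 of Theorem 2. We have also not classified non-commutative thinning postulates such as $x^3\vdash x^2$.
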